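# Almost Linear Time Global Computation of the Weighted Myriad in Subpolynomial Dimension at Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The *weighted myriad* of $N$ samples in $\mathbb R^d$ is the global minimizer of the nonconvex function $\sum_i\log(K^2+w_i\|x_i-\theta\|^2)$. The fixed point searches in common use take on the order of $N^2$ operations and carry no global guarantee. This paper gives a randomized algorithm which, for $b$-bit data with $b\ge\log_2\max(N,d)$ and $d\ge2$, comes within $2^{-b}$ of the global minimum value in time $N\exp(O(\sqrt{b\log d}))$. The time is $N^{1+o(1)}$ for data of polynomially bounded range, inverse-polynomial accuracy, and any dimension $d=N^{o(1)}$. The proof shows that the global minimizer remains an approximate fixed point under every smoothing of the objective, and that approximate fixed points pack like a set of bounded dimension.

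The range of almost linear time is sharp under the Orthogonal Vectors hypothesis. For $\log^5N\le d\le N^{o(1)}$ and $b\le N^{o(1)}$, the complexity is $N^{1+o(1)}$ if $b\log d=o(\log^2N)$, and $N^{2\pm o(1)}$ if $b\log d=\omega(\log^2N)$. Under the same assumptions, $b=\omega(\log N)$ already forces quadratic time for tabulating the objective at the samples, and for minimizing any power loss that redescends faster than that of the myriad. The results are asymptotic, and their constants are very large.

## 1 Introduction

Measurements corrupted by impulsive noise are often vectors, such as complex baseband samples, array snapshots and image patches. Their weighted mean takes $O(Nd)$ operations to compute, but a single impulse can ruin it. Their geometric median is robust, and since it solves a convex problem it can be found to high accuracy in nearly linear time [3]. The *weighted myriad* [1, 2],
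$$\hat\theta=\arg\min_{\theta\in\mathbb R^d}\sum_{i=1}^N\log\left[K^2+w_i\|x_i-\theta\|^2\right],\tag{1}$$
suppresses impulses more strongly still. It is the maximum likelihood estimate of location for spherical Cauchy or Student-$t$ samples of known scales. Its objective is not convex, and when the linearity parameter $K$ is small there is a local minimum beside every sample.

Kalluri and Arce [1] sought a fast and accurate way to compute (1) for $d=1$. They wrote the stationary points as fixed points of a reweighted mean, and proved that iterating this mapping decreases the objective. Their Algorithm I iterates from every sample. Their Algorithm II tabulates the objective at the samples and iterates from the best one. Both use at least on the order of $N^2$ operations, and neither is shown to find the global minimum. A branch-and-bound search was later developed for scalar samples [4]. The multivariate filters of [5] estimate location and scatter jointly, which gives a different estimator.

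In high dimension the available global methods are expensive. Shenmaier's universal center sets [6] solve (1) with objective error $\varepsilon N$, in a polynomial time whose exponent grows as $\varepsilon\to0$. For the related problem of maximizing a kernel density estimate, the algorithms of [7, 8] are exponential either in $d$ or in a power of $\varepsilon^{-1}\log N$. The fast multipole method [9] evaluates sums like (1) at $N$ points quickly in fixed dimension, but there are conditional barriers to accurate methods of this kind in high dimension [10].

We show that (1) can nevertheless be minimized globally in almost linear time, to inverse-polynomial accuracy, in every dimension $N^{o(1)}$. The samples, the weights and $K$ are arbitrary within a polynomially bounded range. We also determine, conditionally, where almost linear time ends. Table 1 lists the results. In it, $b$ is the precision in bits, and $q$ indexes a family of losses defined in Section 2, with the myriad at $q=1$.

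| Task | Regime | Time |
|---|---|---|
| Minimize, $0<q\le1$ | all $b$, $d$ | at most $N\exp(O(\sqrt{b\log d}))$, and at most $N^2(bd)^{O(1)}$ |
| Minimize, $q=1$ | $b\log d=o(\log^2N)$ | at most $N^{1+o(1)}$ |
| Minimize, $q=1$ | $b\log d=\omega(\log^2N)$ | at least $N^{2-o(1)}$ |
| Tabulate at the samples, $q=1$ | $b=\omega(\log N)$ | at least $N^{2-o(1)}$ |
| Minimize, $q>1$ | $b=\omega(\log N)$ | at least $N^{2-o(1)}$ |

*Table 1: Time needed for objective error $2^{-b}$ on inputs of precision $b$. The lower bounds assume the Orthogonal Vectors hypothesis, $\log^5N\le d\le N^{o(1)}$ and $b\le N^{o(1)}$.*

For example, let $d\approx\log^5N$ and $b\approx\log^{3/2}N$. Under the hypothesis, minimizing (1) over all of $\mathbb R^d$ is then far cheaper than building the table with which Algorithm II begins.

The new ingredients are two properties of the mapping of [1], given in Theorems 3.1 and 3.2. Together they confine the search, at every scale, to a set of bounded dimension on which a multipole-type method is efficient. The supporting ideas are borrowed: gradual removal of smoothing [11], search in a leading eigenspace [12], hierarchies of nets [13], moment-preserving reduction of a point set [14], and local polynomial approximation followed by real algebraic search [7].

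Section 2 fixes notation, and Section 3 studies approximate fixed points. The algorithm is given in Section 4 and the lower bounds in Section 5. Two longer proofs appear in the appendices.

## 2 The Vector Weighted Myriad

Fix a rational $q>0$ and let $\phi(u)=\int_1^ut^{-q}\,dt$. A *system* $X$ is a finite list of samples $x_i\in\mathbb R^d$ with *scales* $S_i>0$ and *masses* $\mu_i>0$. Its objective function is
$$Q(\theta)=\sum_i\mu_i\,\phi(u_i(\theta)),\qquad u_i(\theta)=S_i^2+\|\theta-x_i\|^2.\tag{2}$$

The choice $q=1$, $\mu_i=1$, $S_i=K/\sqrt{w_i}$ gives (1) up to an additive constant. The choice $q=1-p/2$ with negligible scales gives the sum of $p$th powers of the distances, which is nonconvex for $p<1$. The choice $q=2$ gives the Geman–McClure loss. Up to normalization, this is the family of losses in [15]. Until Section 5 we assume $0<q\le1$.

A system of $N$ samples has *precision* $b$ if its entries are $O(b)$-bit binary numbers and
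$$N,d\le2^b,\qquad\|x_i\|\le2^b,\qquad2^{-b}\le S_i,\mu_i\le2^b.\tag{3}$$
To *solve* the system is to find $\theta$ with $Q(\theta)\le\min Q+2^{-b}$. Error is measured in the objective because distant minima can tie. We take $d\ge2$, appending a zero coordinate to scalar data. The closed ball with center $c$ and radius $r$ is written $B(c,r)$.

Following [1], define
$$h_i(\theta)=\mu_iu_i(\theta)^{-q},\qquad H=\sum_ih_i,\qquad T(\theta)=\frac{\sum_ih_i(\theta)x_i}{H(\theta)}.\tag{4}$$
We call $e(\theta)=\|T(\theta)-\theta\|$ the *residual* at $\theta$. Differentiating (2) gives
$$\nabla Q=2H\,(\theta-T),\qquad\nabla^2Q=2\sum_ih_i\left[I-2q\,\frac{(\theta-x_i)(\theta-x_i)^{\mathsf T}}{u_i}\right].\tag{5}$$
We shall often use the fact that each $\sqrt{u_i}$ is 1-Lipschitz. Parts (a) and (b) below are the vector forms of results in [1].

**Proposition 2.1** *Every system has the following properties.*

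*(a) $Q(T(\theta))\le Q(\theta)-H(\theta)e(\theta)^2$.*

*(b) $Q$ has a global minimizer $\hat\theta$. It satisfies $e(\hat\theta)=0$ and lies in the convex hull of the samples.*

*(c) If $\|\theta-\xi\|\le s$ and every $u_i$ is at least $s^2$ on the segment from $\xi$ to $\theta$, then $e(\theta)\le4e(\xi)+4s$.*

**Proof:** (a) By concavity of $\phi$,
$$Q(\theta')-Q(\theta)\le\sum_ih_i(\theta)\,[u_i(\theta')-u_i(\theta)]=H(\theta)\left[\|\theta'-T(\theta)\|^2-e(\theta)^2\right].$$
Take $\theta'=T(\theta)$.

(b) $Q$ is smooth and tends to infinity with $\|\theta\|$. At a minimizer, (5) gives $\hat\theta=T(\hat\theta)$.

(c) Each $u_i$ varies by a factor of at most 4 along the segment, so $H\le4H(\theta)$ there. By (5), $\|\nabla^2Q\|\le2H$. Hence $\|\nabla Q(\theta)\|\le2H(\xi)e(\xi)+8H(\theta)s$. Divide by $2H(\theta)$. ∎

## 3 Approximate Fixed Points

For $s\ge0$, the *smoothed system* $X_s$ is obtained by replacing every $S_i^2$ with $S_i^2+s^2$. Its functions are written $Q_s$, $H_s$, $T_s$ and $e_s$. For the unweighted myriad, smoothing simply increases the linearity parameter.

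### 3.1 Persistence of the Global Minimizer

The minimizer of $Q_s$ can be far from $\hat\theta$, so following it as $s$ decreases is unreliable. The residual at $\hat\theta$, however, stays small for every $s$.

**Theorem 3.1** *In a system of precision $b$, every global minimizer of $Q$ satisfies*
$$e_s(\hat\theta)\le2\sqrt b\;s\qquad\text{for }0\le s\le2^b.$$

**Proof:** Global optimality, the inequality $Q\le Q_s$, and Proposition 2.1(a) give
$$Q(\hat\theta)\le Q(T_s(\hat\theta))\le Q_s(T_s(\hat\theta))\le Q_s(\hat\theta)-H_s(\hat\theta)\,e_s(\hat\theta)^2.\tag{6}$$
For $a\ge0$ we have $\log(1+a)\le\frac a{1+a}[1+\log(1+a)]$. Since $q\le1$, it follows that
$$\phi(u+s^2)-\phi(u)\le(u+s^2)^{1-q}\log\left(1+\frac{s^2}u\right)\le\frac{s^2}{(u+s^2)^q}\left[1+\log\left(1+\frac{s^2}u\right)\right].$$
For $u\ge4^{-b}$ the last bracket is at most $1+\log(1+16^b)\le4b$. Summing over the samples gives $Q_s(\hat\theta)-Q(\hat\theta)\le4bs^2H_s(\hat\theta)$. Substitute this in (6). ∎

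### 3.2 Sampling and Counting Approximate Fixed Points

We next show that points of small residual are scarce, whatever the value of $d$. The first step treats points whose weight is not dominated by very close samples. Let $m_0=2^{31}$.

**Lemma 3.1** *Given a system $Y$, a point $\theta$ and $\rho>0$, one can compute in $|Y|d^{O(1)}$ operations a subspace $V$ of dimension at most $m_0$ with the following property. Every $\xi\in B(\theta,\rho)$ such that*
$$e(\xi)\le\frac\rho{32}\qquad\text{and}\qquad\sum_{i:\,u_i(\xi)<(\rho/32)^2}h_i(\xi)\le\frac{H(\xi)}2\tag{7}$$
*is at distance less than $\rho/4$ from $\theta+V$.*

**Proof:** Translate and rescale so that $\theta=0$ and $\rho=1$. Put $a_i=\max(\sqrt{u_i(0)},1)$, and let $p_i$ be probabilities proportional to $\mu_ia_i^{-2q}$. The matrix
$$M=\sum_ip_i\,\frac{x_ix_i^{\mathsf T}}{a_i^2}$$
is positive semidefinite with trace at most 1. Let $V$ be spanned by $\sum_ip_ix_i$ and the $m_0-1$ leading eigenvectors of $M$ (all of them if $d<m_0$). Then $w^{\mathsf T}Mw\le1/m_0$ for every unit vector $w\perp V$.

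Given $\xi$, put $a_i'=\max(\sqrt{u_i(\xi)},1/32)$. Let $\bar T$ be the mean of the samples with the clipped weights $\mu_i(a_i')^{-2q}$. Clipping affects only samples within $1/32$ of $\xi$, and by (7) it removes a total weight of at most $H(\xi)/2$. Therefore
$$\|\bar T-\xi\|\le\frac{H(\xi)/32+H(\xi)/64}{H(\xi)/2}=\frac3{32}.\tag{8}$$

We have $|a_i-a_i'|\le1$, and so $1/2\le a_i/a_i'\le33$. The ratios $t_i=(a_i/a_i')^{2q}$ thus satisfy
$$t_i\ge\frac14,\qquad|t_i-1|\le\frac{a_i+a_i'}{(a_i')^2}\le\frac{1122}{a_i}.$$
Now $\bar T=\sum p_it_ix_i/\sum p_it_i$. For a unit vector $w\perp V$ we have $\sum p_iw^{\mathsf T}x_i=0$, so the Cauchy–Schwarz inequality gives
$$|w^{\mathsf T}\bar T|=\frac{\left|\sum p_i(t_i-1)w^{\mathsf T}x_i\right|}{\sum p_it_i}\le4488\sqrt{w^{\mathsf T}Mw}<\frac18.$$
Together with (8), this puts $\xi$ within $7/32$ of $V$. ∎

A *halving step at radius $\rho$* replaces $\theta$ by a uniformly random point of $(\theta+V)\cap B(\theta,2\rho)$. Suppose $\xi$ is as in the lemma. With probability at least $8^{-m_0}$, the new point is within $\rho/4$ of the projection of $\xi$ onto $\theta+V$, and hence within $\rho/2$ of $\xi$.

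The second condition in (7) is removed by one initial jump to a random sample.

**Theorem 3.2** *There are an absolute constant $A$ and a randomized procedure with the following property. The input is a system $Y$ whose scales are all at least $s$, a ball $B(c,r)$, and a tolerance $\rho$ with $s\le\rho\le r/2$. In $|Y|d^{O(1)}\log(r/s)$ operations the procedure returns a point $\theta$. For each $\xi\in B(c,r)$ with $e(\xi)\le\rho/32$,*
$$\Pr\left[\|\theta-\xi\|\le\rho\right]\ge(s/r)^A.$$

**Proof:** Let $J=\lceil\log_2(r/\rho)\rceil$ and $\rho_j=2^j\rho$. The procedure draws $j$ uniformly from $\{0,\dots,J\}$. If $j=J$, it starts at $c$. Otherwise it starts at a sample $x_i$ drawn with probability proportional to $g_i=\mu_i(u_i(c)+r^2)^{-q}$. It then performs halving steps at the radii $\rho_j,\rho_{j-1},\dots,\rho_1$.

Fix $\xi$. Let $\lambda$ be the least positive number such that the samples with $u_i(\xi)\le\lambda^2$ carry at least half of $H(\xi)$. Let $j^*$ be the least $j<J$ with $\rho_j\ge\lambda$, or $j^*=J$ if there is none. Suppose that $j^*$ is drawn.

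If $j^*=J$, the starting point is within $\rho_{j^*}$ of $\xi$. Otherwise, note that
$$\tfrac12u_i(\xi)\le u_i(c)+r^2\le2u_i(\xi)+3r^2\le5(r/s)^2u_i(\xi).$$
Thus $(s/r)^2h_i(\xi)/5\le g_i\le2h_i(\xi)$. With probability at least $(s/r)^2/20$, the starting sample therefore has $u_i(\xi)\le\lambda^2$, and so lies within $\rho_{j^*}$ of $\xi$.

For $1\le j\le j^*$ we have $\rho_j/32<\rho_{j-1}<\lambda$, so (7) holds at radius $\rho_j$. Each halving step thus succeeds with probability at least $8^{-m_0}$, given that the earlier ones did. The overall success probability is at least
$$\frac{(s/r)^2\,8^{-m_0J}}{20(J+1)}.$$
Since $r/s\ge2$ and $J\le2\log_2(r/s)$, this is at least $(s/r)^A$ with $A=6m_0+9$. ∎

**Corollary 3.2.1** *Under the same assumptions, a subset of $B(c,r)$ whose points have residuals at most $\rho/32$ and mutual distances greater than $2\rho$ has at most $(r/s)^A$ elements.*

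**Proof:** The success events of Theorem 3.2 for these points are disjoint. ∎

## 4 A Fast Global Weighted Myriad Algorithm

The algorithm maintains balls, called *cells*, whose radii halve from one level to the next. Each cell carries a small system that imitates the input near its center.

Fix a parameter $L$ with $2^{20}\le L\le2^{b+21}$. A sample is *near* the cell $B(c,r)$ if $u_i(c)\le L^2r^2$, and *far* otherwise. Two lemmas deal with the far samples.

**Lemma 4.1** *Let $k\ge1$ and $\Gamma=(d+2)^k+2$. Let $Y$ be a system and $B(c,r)$ a cell for which $\|c\|$, $r$, $\|x_i\|$, $S_i^{\pm1}$ and $(\sum\mu_i)^{\pm1}$ are all at most $2^{O(b)}$. In $|Y|\Gamma^{O(1)}$ operations, the far samples can be replaced by at most $\Gamma$ of them, with new positive masses of the same total. For all $\theta\in B(c,200r)$ and $0\le s\le r$, the replacement changes $Q_s(\theta)$ and $e_s(\theta)$ by at most $2^{O(b)}L^{-k/2}$.*

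**Proof:** For a far sample write $U_i=u_i(c)$ and $y_i=(x_i-c,\,1)/U_i\in\mathbb R^{d+1}$. Its *features* are the numbers $1$, $\phi(U_i)$, and $U_i^{1-q}$ times each monomial of degree at most $k$ in $y_i$. There are at most $\Gamma$ features.

Any $\Gamma+1$ feature vectors are linearly dependent. Shift their masses along a dependence until one mass vanishes, and repeat. This is Carathéodory's reduction, and it preserves the mass-weighted sum of every feature.

For $\theta=c+z$ we have $u_i(\theta)+s^2=U_i(1+\tau_i)$, where
$$\tau_i=\frac{\|z\|^2+s^2-2(x_i-c)^{\mathsf T}z}{U_i},\qquad|\tau_i|\le\frac{401}L\le L^{-1/2}.$$
Per unit mass, the contributions of the sample to $Q_s$, $H_s$ and $H_s(T_s-\theta)$ are
$$\phi(U_i)+U_i^{1-q}\phi(1+\tau_i),\qquad U_i^{1-q}\,\frac1{U_i}\,(1+\tau_i)^{-q},\qquad U_i^{1-q}\,\frac{x_i-c-z}{U_i}\,(1+\tau_i)^{-q}.$$
The two fractions and $\tau_i$ are linear in $y_i$, with coefficients that do not depend on $i$. If the power series in $\tau_i$ are truncated after degree $k-1$, the three sums over the far samples are therefore preserved exactly.

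The coefficients of both series are at most 1 in absolute value, so truncation changes each sum by at most $2^{O(b)}L^{-k/2}$. Finally, $H_s\ge2^{-O(b)}$ and $e_s\le2^{O(b)}$ in both systems, which gives the bound for the residual. ∎

**Lemma 4.2** *Suppose that no sample of $Y$ is near $B(c,r)$, and that $e(c)\le5r$. For any $n\ge1$, one can find in $|Y|(nd)^{O(1)}$ operations a point $\theta\in B(c,200r)$ with*
$$Q(\theta)\le\min_{B(c,r)}Q+2^{-n}H(c)r^2.$$

**Proof:** This is given in Appendix A. A projected fixed point iteration eliminates all but two coordinates, and the remaining plane is searched algebraically.

Let $X$ be the input system. With $C$ a sufficiently large constant, put
$$\kappa=2^{12}b,\qquad\delta=\frac{2^{-b}}{4L\kappa^2},\qquad k=\left\lceil\frac{Cb}{\log_2L}\right\rceil.$$
A superscript $c$ refers to the system $X^c$ of the cell with center $c$.

**Multiscale Fixed Point Search**

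Start with the single cell $B(0,2^b)$, carrying $X$. Repeat Steps 1–5 until no cell is left.

*Step 1 (finish).* Remove every cell $B(c,r)$ whose system has no near sample. If such a cell has $e^c(c)\le5r$, apply Lemma 4.2 to $X^c$ with $n=O(b)$ large enough for error $\delta$. Record the resulting point $\theta$ with the value $Q^c(\theta)$. The remaining cells are called *active*.

*Step 2 (propose).* Write the current radius as $2r$, and put $s=r/\kappa$ and $s'=r/\kappa^2$. For each active cell, run the procedure of Theorem 3.2 on $(X^c)_{s'}$, with ball $B(c,2r)$ and tolerance $s$. Do this $\lceil Cb(2\kappa^2)^A\rceil$ times independently.

*Step 3 (test).* Keep a proposal $\theta$ only if $\|\theta-c\|\le4r$ and $e^c_s(\theta)\le r/256$.

*Step 4 (thin).* From the kept proposals of all cells, choose a maximal subset with mutual distances greater than $r/2$. These are the centers of the new cells, which have radius $r$.

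*Step 5 (compress).* Give each new cell the system of the cell that proposed it, reduced by Lemma 4.1 with respect to the new cell.

The output is the recorded point with the smallest recorded value, or the origin if nothing was recorded.

**Theorem 4.1** *Let $0<q\le1$, and let $X$ be a system of $N$ samples in $\mathbb R^d$, $d\ge2$, with precision $b$.*

*(a) The algorithm solves $X$ with probability at least $1-2^{-b}$.*

*(b) With $\log_2L=20+\lceil\sqrt{b\log_2d}\,\rceil$, it runs in time $N\exp(O(\sqrt{b\log d}))$.*

*(c) With $L=2^{20}$ and no reduction in Step 5, part (a) still holds and the time is $N^2(bd)^{O(1)}$.*

**Proof:** No sample is near once $Lr<2^{-b}$. Hence there are $O(b)$ levels, and every $s'$ used is at least $\delta$.

By Step 3, the enlarged ball $B(c,200r)$ of a cell lies inside the enlarged ball of its parent. We may therefore add the errors of Lemma 4.1 along the ancestors of a cell. Since $\delta=2^{-O(b)}$, a large enough $C$ ensures that for every cell $B(c,r)$,
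$$|Q^c_t(\theta)-Q_t(\theta)|\le\delta,\qquad|e^c_t(\theta)-e_t(\theta)|\le\delta\qquad(\theta\in B(c,200r),\ 0\le t\le r).\tag{9}$$

(a) Fix a global minimizer $\hat\theta$. It lies in the first cell. Suppose it lies in an active cell $B(c,2r)$. By Theorem 3.1 and (9),
$$e^c_{s'}(\hat\theta)\le2\sqrt b\,s'+\delta\le3bs'<s/32.$$
By Theorem 3.2, except with probability $e^{-Cb}$, some proposal $\theta$ is within $s$ of $\hat\theta$. Apply Proposition 2.1(c) to $X_s$, and use Theorem 3.1 and (9) again:
$$e^c_s(\theta)\le8\sqrt b\,s+4s+\delta\le13bs<r/256.$$
So $\theta$ passes Step 3. After Step 4, some new center is within $r/2+s\le r$ of $\hat\theta$.

By a union bound over the levels, with probability at least $1-2^{-b}$ the point $\hat\theta$ lies in some cell $B(c,r)$ that is removed in Step 1. There $e^c(\hat\theta)\le\delta$. Since all samples of $X^c$ are far, Proposition 2.1(c) gives $e^c(c)\le4\delta+4r<5r$. This cell therefore records a value of at most $Q(\hat\theta)+2\delta$. By (9), the true objective at the output is at most $Q(\hat\theta)+3\delta<Q(\hat\theta)+2^{-b}$.

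(b) Consider the cells of radius $r$ at any level after the first. By Step 3 and (9), their centers have residual at most $r/128$ in the system $X_s$, where $s=r/\kappa$. They are more than $r/2$ apart. Corollary 3.2.1 with $\rho=r/4$ shows that
$$\text{any ball of radius }tr,\ t\ge1,\text{ contains at most }(t\kappa)^A\text{ centers.}\tag{10}$$

Let $n(c)$ be the number of input samples near the cell centered at $c$. Applying (10) around each sample gives $\sum_cn(c)\le N(L\kappa)^A$. An active cell has $n(c)\ge1$, and its system has at most $n(c)+\Gamma$ samples. The active systems of one level thus have total size at most $N(L\kappa)^A(1+\Gamma)$.

Each active cell makes $b^{O(1)}$ proposals. Generating, testing, compressing and possibly finishing one proposal costs $|X^c|(\Gamma bd)^{O(1)}$ operations.

For Step 4, each cell of radius $r$ keeps a list of the centers within $8r$ of its own, itself included. By (10), the list has length $b^{O(1)}$. Two kept proposals within $8r$ of each other have parents within $16r=8(2r)$ of each other. Hence greedy thinning and the construction of the new lists take $b^{O(1)}$ distance computations per proposal.

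The total is $N(L\Gamma bd)^{O(1)}$ operations. For the stated $L$ we have $\log\Gamma=O(b\log d/\log L)=O(\log L)$. Also $d\le\Gamma$ and $b\le(\log_2L)^2$. The total is therefore $NL^{O(1)}$.

(c) Without reduction, (9) is trivial. By (10) there are $Nb^{O(1)}$ cells, and each costs $N(bd)^{O(1)}$ operations. ∎

**Computational Complexity in Bits:** These counts also hold for bit operations. Round proposals to $O(b)$ bits, and compute all other quantities to $(bd)^{O(1)}$ bits.

- Lemmas 3.1 and 4.2 use eigenvectors only to bound a quadratic form on their orthogonal complement, so an approximate diagonalization suffices. Their numerical inequalities, and the tests in Steps 1 and 3, hold with a fixed margin.
- Random choices need only be simulated with an error probability much smaller than $(2\kappa^2)^{-A}$.
- In Lemma 4.1, round the features, perform each elimination in exact rational arithmetic, and then round the masses. The features and their coefficients are at most $2^{O(bk)}$, so the added error is negligible.
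- In Appendix A, evaluation errors pass through a contraction and then through an interpolation operator of norm $2^{O(b)}$.

The overhead is polynomial in $b$, $d$ and, when reduction is used, $\Gamma$.

## 5 Lower Bounds

The *Orthogonal Vectors hypothesis* is the following statement. For every $\varepsilon>0$ there is a constant $c$ such that no randomized algorithm decides, in time $O(n^{2-\varepsilon})$, whether two sets of $n$ binary vectors of length $\lceil c\log_2n\rceil$ contain an orthogonal pair, one vector from each set. It follows from the randomized Strong Exponential Time Hypothesis [16].

**Theorem 5.1** *Assume the Orthogonal Vectors hypothesis. Let $d(N)$ and $b(N)$ be integers computable in time $O(N)$, with $\log^5N\le d\le N^{o(1)}$ and $b\le N^{o(1)}$. For every $\varepsilon>0$, no bounded-error algorithm performs any of the following tasks on systems of precision $b$ in time $O(N^{2-\varepsilon})$.*

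*(a) Solving the system for $q=1$ and unit masses, if $b\log d/\log^2N\to\infty$.*

*(b) Computing $Q(x_1),\dots,Q(x_N)$ to within $2^{-b}$ for $q=1$ and unit masses, if $b/\log N\to\infty$.*

*(c) Solving the system for a fixed $q>1$ and arbitrary masses, if $b/\log N\to\infty$.*

**Proof:** This is given in Appendix B.

**Remarks** (i) Part (a), together with parts (b) and (c) of Theorem 4.1, determines the exponent of $N$ on both sides of $b\log d\asymp\log^2N$. The exponent at the threshold itself is not determined.

(ii) Part (c) shows, conditionally, that Theorem 4.1(b) extends to no $q>1$. In the family (2), the myriad is the most strongly redescending estimator that admits this running time.

## 6 Conclusion

The fixed point mapping of the weighted myriad carries global information. Its residual at the global minimizer is small under every smoothing, and its points of small residual obey a packing bound that does not depend on $d$. These facts give a randomized global algorithm that runs in almost linear time whenever $b\log d=o(\log^2N)$. Under the Orthogonal Vectors hypothesis, this condition is sharp in the range covered by Theorem 5.1. The constant $A$ obtained here is far too large for implementation, and finding its best value remains open.

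## A Proof of Lemma 4.2

We use a Lyapunov–Schmidt reduction. Translate so that $c=0$, and put
$$R=Lr,\qquad F(z)=\frac{Q(z)-Q(0)}{2H(0)}.$$
Then $\|\nabla F(0)\|=e(0)\le5r$.

Extend $u_i$ to $\mathbb C^d$, equipped with the Hermitian norm, by $u_i(z)=u_i(0)-2x_i^{\mathsf T}z+z^{\mathsf T}z$. Both $\|x_i\|$ and $R$ are at most $\sqrt{u_i(0)}$. Hence $|u_i(z)/u_i(0)-1|<1/2$ for $\|z\|\le R/8$. On this ball $F$ is holomorphic, and (5) gives $\|\nabla^2F\|\le2+8(9/8)^2<13$. By the Schwarz lemma,
$$\|\nabla^2F(z)-\nabla^2F(0)\|\le\frac{208\|z\|}R<\frac1{12}\qquad\text{for }\|z\|\le200r.\tag{11}$$

By (5), $\nabla^2F(0)=I-M$, where $M$ is positive semidefinite with trace at most 2. In particular, $\|\nabla^2F\|\le13/12$ on the ball in (11). Let $V$ be the span of two leading eigenvectors of $M$, and let $P_W$ be the orthogonal projection onto $W=V^\perp$. Then $\|P_WMP_W\|\le2/3$.

For $v$ and $w$ in the complexifications of $V$ and $W$, with $\|v\|\le24r$ and $\|w\|\le124r$, define
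$$\Phi_v(w)=w-P_W\nabla F(v+w).$$
By (11), $\Phi_v$ has Lipschitz constant at most $2/3+1/12=3/4$. Also $\|\Phi_v(0)\|\le5r+26r=31r$. So $\Phi_v$ is a contraction of the ball $\|w\|\le124r$ into itself. Its iterates from 0 converge, uniformly in $v$, to a fixed point $w(v)$. This fixed point is holomorphic in $v$ and is real for real $v$.

The function $G(v)=F(v+w(v))$ is therefore holomorphic and $O(r^2)$ on $\|v\|<24r$. For real $v$, the function $w\mapsto F(v+w)$ is convex on the real ball of radius $124r$, by (11), and is stationary at $w(v)$. Identifying $V$ with $\mathbb R^2$, we obtain
$$\min_{[-r,r]^2}G\le\min_{B(0,r)}F.\tag{12}$$

On this square $\|v\|\le24r/16$. By Cauchy's estimates, the Taylor polynomial of $G$ of degree $n-1$ has error $O(16^{-n}r^2)$ there. Evaluate $G$ to this accuracy on an equally spaced $n\times n$ grid, using $O(n)$ iterations of $\Phi_v$ at each node. Let $\Pi$ be the tensor-product interpolant of these values.

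In one variable, the $j$th Lagrange basis polynomial for $n$ equally spaced nodes is bounded by $\binom{n-1}j$ between the end nodes. Interpolation on the square thus has norm at most $4^n$. Since it reproduces the Taylor polynomial, $|\Pi-G|=O(4^{-n}r^2)$ on the square.

The real solvability of a fixed number of rational polynomial inequalities in two variables can be decided in time polynomial in their degree and bit length [17]. By bisection, find a level within $4^{-n}r^2$ above the minimum of $\Pi$ on the square. Then subdivide the square $O(n)$ times, always keeping a subsquare that contains a point where $\Pi$ is at most this level.

By Cauchy's estimates, $G$ is $O(r)$-Lipschitz on the square. So the center $v$ of the last subsquare satisfies $G(v)\le\min G+O(4^{-n}r^2)$. Return $v+w(v)$, computed by $O(n)$ iterations. By (12), the error in $Q$ is $O(4^{-n}H(0)r^2)$. Increasing $n$ by a constant gives the stated bound. ∎

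## B Proof of Theorem 5.1

Suppose that one of the tasks can be done in time $O(N^{2-\varepsilon})$, with $0<\varepsilon<1$. Fix any $c\ge1$. Let $\mathcal A$ and $\mathcal B$ be sets of $n$ binary vectors of length $D=\lceil c\log_2n\rceil$, with $n$ large. Constants below may depend on $c$ and $q$, and the symbols introduced here are local to this appendix.

Split $\mathcal B$ into $O(n^{\varepsilon/2})$ groups of $m=\lceil n^{1-\varepsilon/2}\rceil$ vectors, allowing repetitions. For each group $\beta_1,\dots,\beta_m$, let $o_j$ be the number of vectors of $\mathcal A$ orthogonal to $\beta_j$. We shall build, in time $(m^2+n)n^{o(1)}$, a system of $N=\lceil n\log n\rceil$ samples on which the task reveals whether some $o_j$ is positive. With $O(\log n)$ repetitions per group, this decides the instance in time $n^{2-\varepsilon/2+o(1)}$. As $c$ is arbitrary, that contradicts the hypothesis.

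The irrational data below can be rounded to $O(b)$ bits within the stated time. By (3), this can be done with an effect on $Q$ much smaller than $2^{-b}$.

**Encoding.** Let $g=\lfloor\frac14\log_2d\rfloor$, and let $k$ be the least odd integer with $kg\ge D$. Then
$$k=o(\log n),\qquad kg=O(\log n),\qquad\log k=O(g).$$
Pad the vectors with zeros and cut them into $k$ blocks of length $g$. Put $E=k2^g$, so that $2+E+E^2\le d$.

Index $\mathbb R^E$ by pairs (block, pattern). Let $\bar\beta\in\{0,1\}^E$ mark the pattern of $\beta$ in each block. Let $\bar\alpha\in\{0,1\}^E$ mark, in each block, the patterns that are not orthogonal to that block of $\alpha$. Then $t(\alpha,\beta)=\bar\alpha^{\mathsf T}\bar\beta$ lies in $\{0,\dots,k\}$, and it vanishes exactly when $\alpha\perp\beta$.

**Probes.** Take parameters $0<\sigma\le1/k$ and $R\ge3$, and put $\Lambda=4ER^2/\sigma\ge36k^22^g$. Let $\omega_1,\dots,\omega_m$ be the $m$th roots of unity in $\mathbb C=\mathbb R^2$. The *probes* are the unit-mass samples
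$$x_j=(\omega_j,\ \sigma\bar\beta_j,\ \sigma\bar\beta_j\otimes\bar\beta_j).$$
Their scales are chosen later. They all have squared norm $\nu=1+\sigma^2(k+k^2)\le3$, and their mutual distances are at least $4/m$.

**Sources.** For $\alpha\in\mathcal A$ and a complex number $z$ with $|z|\ge\Lambda/2$, define a *source* with position
$$x=\frac{R^2}{2\sigma}\left(0,\ 2\,\mathrm{Re}(1/z)\,\bar\alpha,\ -|z|^{-2}\,\bar\alpha\otimes\bar\alpha\right)$$
and squared scale $R^2-\nu-\|x\|^2$. The choice of $\Lambda$ gives $\|x\|\le1$, so the squared scale is at least $R^2-4$. Expanding the squared distance shows that this source has
$$u(x_j)=R^2\,|1-t(\alpha,\beta_j)/z|^2.\tag{13}$$
We use at most $4k$ sources for each $\alpha$. The system is padded to $N$ samples by unit-mass sources at the origin with squared scale $R^2-\nu$. These have $u(x_j)=R^2$.

Write $Q=Q_{\mathcal A}+Q_{\mathcal B}$ for the contributions of the sources and the probes.

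**Sources for $q=1$.** Consider the polynomial
$$P(t)=\Lambda^{k+1}+(t+1)(t-1)(t-2)\cdots(t-k).$$
Since $k$ is odd and $\Lambda>k+1$, it is positive on the real line. Its roots satisfy $|z|\ge\Lambda-k\ge\Lambda/2$. For each $\alpha$, take one unit-mass source for each conjugate pair of roots.

We have $P(0)=\Lambda^{k+1}-k!$ and $P(1)=\dots=P(k)=\Lambda^{k+1}$. Multiplying the identities (13) gives
$$Q_{\mathcal A}(x_j)=(N-m)\log R^2+\gamma\,(n-o_j),\qquad\gamma=\log\frac{P(1)}{P(0)}\ge\Lambda^{-k-1}.\tag{14}$$

**Part (a).** Take $\sigma=n^{-3}$ and $R=2N$, so that $\Lambda=n^{O(1)}$. Every source has scale at least $N$, and hence $Q_{\mathcal A}$ is 1-Lipschitz.

Compute the products $\Pi_j=\prod_{l\ne j}\|x_j-x_l\|^2$ directly. Since $\prod_{l\ne j}|\omega_j-\omega_l|=m$, they satisfy
$$m^2\le\Pi_j\le m^2\exp(\sigma^2k^2m^3/4)\le2m^2.$$
Give probe $j$ the squared scale $\eta^2/\Pi_j$, where $\eta=\Lambda^{-k-1}n^{-3}$. Then
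$$Q_{\mathcal B}(x_j)\le\log\eta^2+m\eta^2.\tag{15}$$

We claim that $\hat\theta$ is close to a probe. It lies in the convex hull of the samples, and so within distance 4 of $x_1$. Comparison with $x_1$ gives $Q_{\mathcal B}(\hat\theta)\le\log\eta^2+5$.

Let $\zeta\in\mathbb C$ be the first component of $\hat\theta$, and let $\omega_j$ be the root of unity nearest to it. The identity
$$\frac1{\zeta^m-1}=\frac1m\sum_l\frac{\omega_l}{\zeta-\omega_l}$$
implies $\prod_{l\ne j}|\zeta-\omega_l|\ge1$, and this also holds when $\zeta=\omega_j$. Hence $Q_{\mathcal B}(\hat\theta)\ge\log\|\hat\theta-x_j\|^2$, which gives $\|\hat\theta-x_j\|\le13\eta$.

It follows that
$$Q_{\mathcal B}(\hat\theta)\ge\log(\eta^2/\Pi_j)+\sum_{l\ne j}\log\|\hat\theta-x_l\|^2\ge\log\eta^2-O(\eta m^2).$$
Combining this with (15) and the Lipschitz bound on $Q_{\mathcal A}$,
$$\min Q=\log\eta^2+\min_jQ_{\mathcal A}(x_j)+o(\gamma).$$
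By (14), the value of $Q$ at a solution reveals whether some $o_j$ is positive. The precision required is $O(k\log n)=O(\log^2N/\log d)$, which is eventually less than $b$.

**Part (b).** Take $\sigma=1/k$ and $R=3$, so that $\Lambda=36k^22^g$ and
$$n\le\Lambda^k\le n^{O(1)}.\tag{16}$$
Give the probes scale 1, and compute the values $Q_{\mathcal B}(x_j)$ directly. A table of the values $Q(x_j)$ then reveals every $o_j$ through (14). By (16), precision $O(\log n)$ suffices.

**Part (c).** Keep $\sigma=1/k$ and $R=3$, and put $a=q-1>0$. Minimizing $Q$ amounts to maximizing $Z=\sum_i\mu_iu_i^{-a}$.

We use the Gegenbauer polynomials $C_i$, defined by
$$(1-2\xi\tau+\tau^2)^{-a}=\sum_{i\ge0}C_i(\xi)\tau^i.$$
They are orthogonal for the probability density proportional to $(1-\xi^2)^{a-1/2}$ on $[-1,1]$. On this interval $|C_i|\le C_i(1)\le(i+2)^{O(1)}$, and their squared norms are $\|C_i\|^2=\frac a{i+a}C_i(1)$ [18].

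The Gauss quadrature with $4k$ nodes $\xi_l\in(-1,1)$ is exact up to degree $8k-1$. Its weights are [18]
$$\pi_l=\Big(\sum_{i<4k}C_i(\xi_l)^2/\|C_i\|^2\Big)^{-1}\ge(2k)^{-O(1)}.$$

Define coefficients $f_i$ and masses $\mu_l$ by
$$\sum_{i=0}^kf_i\tau^i=\Lambda^{-2k}\prod_{i=1}^k\left(1-\frac{\Lambda\tau}i\right),\qquad\mu_l=\pi_l\left(1+\sum_{i=0}^kf_i\frac{C_i(\xi_l)}{\|C_i\|^2}\right).$$
Since $\sum|f_i|\le(2/\Lambda)^k$, we have $\pi_l/2\le\mu_l\le2\pi_l$ for large $n$.

By exactness of the quadrature, the power series of $\sum_l\mu_l(1-2\xi_l\tau+\tau^2)^{-a}$ agrees with $1+\sum f_i\tau^i$ in all degrees below $7k$. For $0\le\tau\le k/\Lambda\le\Lambda^{-1/2}/6$, the remaining terms total $O(\Lambda^{-7k/2})$.

For each $\alpha$ and $l$, take a source of mass $\mu_l$ with $|z|=\Lambda$ and $\mathrm{Re}\,z=\Lambda\xi_l$. Let $n_0$ be the number of padding sources. By (13) and (16), the sources contribute
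$$Z_{\mathcal A}(x_j)=R^{-2a}\left[n+n_0+\Lambda^{-2k}\big(o_j+o(1)\big)\right].\tag{17}$$

Finally, for a large number $\Omega$, choose the scales of the probes by
$$S_j^{-2a}=\Omega-\sum_{l\ne j}\|x_j-x_l\|^{-2a}.$$
Every point is at distance at least $2/m$ from all probes but the nearest. The other terms of $Z$, and their derivatives in $\theta$ and in the scales, are therefore $n^{O(1)}$ uniformly in $\Omega$. Since $Z(x_j)\ge\Omega-n^{O(1)}$, a maximizer of $Z$ lies within $O(\Omega^{-1/(2a)})$ of some probe. The term of probe $j$ is at most $S_j^{-2a}$, with equality at $x_j$. Consequently
$$\max Z=\Omega+\max_jZ_{\mathcal A}(x_j)+O\!\left(n^{O(1)}\Omega^{-1/(2a)}\right).$$
By (16), taking $\Omega$ to be a sufficiently large fixed power of $n$ makes the last term $o(\Lambda^{-2k})$. By (17), a solution then reveals whether some $o_j$ is positive, and precision $O(\log n)$ suffices. ∎
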